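# HOW MUCH DEBIASING DOES SHAPLEY-GUIDED EXPOSURE NEED? A SHARP THRESHOLD FOR POPULARITY LOCK-IN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that allocates exposure by data value feeds each valuation into the log behind the next one. Doubly robust values remove most of the exposure bias, but some remains when both nuisance models are imperfect. We ask how much can remain before the loop stops forgetting which items started out popular. The existing analysis omits the Shapley step and finds that a small residual bias has a small effect. With the KNN-Shapley step included, we prove a sharp threshold that tends to zero as the catalog grows. For $M$ items of equal relevance $r$ and evenly spread queries, the threshold is a residual bias of $r/\ln M$. Below it, every allocation converges to the fair one. Above it, any fixed head start, given to almost any set of items of the appropriate size, becomes maximal and permanent. An instability at this scale holds for every embedding and relevance profile. We also give a remedy: with an optimistic outcome model and a damped update, the loop forgets its starting point whatever the size of the nuisance errors.

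## 1 INTRODUCTION

Data values can decide what a recommender shows next, and what it shows decides what is logged. The SHADE paper (Anonymous, 2026) studies this loop for KNN-Shapley valuation. It replaces each logged click by a doubly robust value, whose bias is the product of an outcome error and a propensity error. It then shows that every fixed point of the loop is within a multiple of that product of the unbiased allocation (its Proposition E.7).

That guarantee concerns the *value channel*, in which exposure follows the mean per-point value of each item and no Shapley value is computed. The full loop is only simulated. One might expect the guarantee to transfer, since the KNN-Shapley operator is a contraction for $K\ge2$. This raises the question: **how much residual bias can the full loop tolerate and still forget initial popularity?**

The contraction does not help, because reallocation under a budget depends only on relative scores. What matters is how much the operator magnifies differences between items compared with their common level. We show that this gain is at least $\ln M$ on average, in every geometry. An item that receives extra exposure gains a little value, and the Shapley step adds credit taken from competitors at every distance scale. Once the residual bias times the gain exceeds the common level, the advantage grows until it meets the exposure bounds. The product of nuisance errors can thus tend to zero while equally relevant items end up at opposite bounds.

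**Contributions.**

1. **A sharp threshold** (Theorem 5.2). At residual bias $r/\ln M$, the loop passes from one global attractor to exponentially many. The transition survives sampling noise (Corollary 5.3).
2. **Unequal relevance** (Theorems 5.4 and 5.5, Proposition 5.6). We prove instability in every geometry and give conditions for forgetting and for lock-in. Lock-in can occur even when propensities are known and merely clipped.
3. **A remedy** (Section 4, Theorem 5.7). The sign of the outcome error is decisive. Overestimating relevance, combined with damping, gives global geometric convergence.

## 2 RELATED WORK

*Data valuation.* We use the recursion of Jia et al. (2019) in the operator form given by the SHADE paper. Its Theorem E.6 and Proposition E.7 are the closest results to ours, and we know of no earlier theorem on the loop that includes the KNN-Shapley step. A logarithm in static Shapley values is not new. Tamine et al. (2026) find the scale $\log I/I$ for $I$ owners and smooth utilities, while Liu et al. (2026) find no logarithm for penalized risk minimization. Sharma et al. (2026) learn Shapley-proportional selection rates for a fixed game.

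*Feedback loops.* Lock-in through increasing returns is classical (Arthur, 1989). Trial-offer markets are predictable when the popularity exponent is below one, regardless of catalog size (Maldonado et al., 2018; Zhu et al., 2023). Ravazzi et al. (2026) study metastable monopolies, and Perdomo et al. (2020) prove convergence of retraining under low sensitivity. Multistability from self-excitation and mutual inhibition is familiar in threshold-linear networks (Hahnloser et al., 2003). Here the valuation rule itself supplies both effects, with a strength that grows with the catalog.

*Borrowed techniques.* Our norm bound is a weighted relative of the Cesàro inequality $\|I-C\|\le1$ (Brown et al., 1965). The potential in Proposition 5.6 follows analyses of proportional response (Birnbaum et al., 2011; Zhu et al., 2023). Theorem 5.7 uses the link between order preservation and $\ell_1$ nonexpansion (Crandall & Tartar, 1980). Optimistically biased importance weighting appears in bandits as implicit exploration (Kocák et al., 2014).

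## 3 SETUP: THE FULL KNN-SHAPLEY LOOP

**KNN-Shapley.** There are $M\ge3$ items with $n\ge K$ candidate points each, and $N=nM$. Point $i$ has relevance $r_i\in[0,1]$. A query $q$, drawn from a fixed distribution, gives point $i$ the rank $\rho(i)$. Put $p_k=1/\max(K,k)$, and write $v_{(k)}$ for the value at rank $k$. The Shapley values are (Anonymous, 2026, Lemmas E.1 and E.2)

$$(A_qv)_i=p_{\rho(i)}v_i-\sum_{k>\max(K,\rho(i))}\frac{v_{(k)}}{k(k-1)}.\tag{1}$$

Each row of $A_q$ sums to $1/N$. The column at rank $k$ sums to $\mathbb 1[k\le K]/K$.

**Exposure.** Item $a$ has propensity $\pi_a=\bar\pi x_a$, where $\bar\pi$ is the budgeted mean. For a floor $l$ and a cap $u$ with $0<l<1<u$, the feasible set is

$$X=\Big\{x\in[l,u]^M:\ \sum_a x_a=M\Big\}.$$

Let $h=(1-l)/(u-l)$, and assume that $H=hM$ is an integer. A *head set* $S$ is a set of $H$ items. Its allocation $x^S\in X$ equals $u$ on $S$ and $l$ elsewhere.

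A score vector $V$ is *proper* if at least $H$ entries are positive. Then some multiplier $c>0$ puts $\operatorname{clip}(cV)$ in $X$, where clip truncates to $[l,u]$. We call this vector $\operatorname{clipnorm}(V)$. It is unique because each coordinate is nondecreasing in $c$. For improper $V$, clipnorm gives the cap to $H$ highest-scoring items and the floor to the rest.

**Residual bias.** The *response* $g_i(x_a)$, assumed continuous, is the expected value of point $i\in a$. With outcome model $\hat m$ and propensity estimate $\hat\pi$, the doubly robust value has (Anonymous, 2026, Equation 5)

$$g_i(x_a)=r_i+(r_i-\hat m_i)\big(\pi_a/\hat\pi_a-1\big).\tag{2}$$

Suppose that $\hat m_i=r_i-\Delta$ and that the inverse weights are shrunk toward uniform, $1/\hat\pi_a=(1-\delta)/\pi_a+\delta/\bar\pi$. This gives the *affine response*

$$g_i(x_a)=r_i+\gamma(x_a-1),\qquad\gamma=\Delta\delta.\tag{3}$$

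We call $\gamma$ the residual bias. Naive valuation has $g_i(x_a)=\bar\pi r_ix_a$.

**The loop.** With $v_j=g_j(x_b)$ for $j\in b$, the expected loop is

$$V_a(x)=M\sum_{i\in a}\mathbb E_q(A_qv)_i,\qquad x(t+1)=\operatorname{clipnorm}V(x(t)).\tag{4}$$

The factor $M$ only fixes units. Taking $v=r$ gives the *oracle scores* $s_a$. Their mean is $\bar s\in[0,1]$, and $s_{[k]}$ is the $k$-th largest. Under (3),

$$V(x)=s+\gamma G(x-\mathbf 1),\qquad G_{ab}=M\sum_{i\in a,\,j\in b}\mathbb E_q(A_q)_{ij}.\tag{5}$$

We call $x^S$ a *trap* if one round maps a whole neighborhood of $x^S$ in $X$ to $x^S$.

**Geometry.** Let $\kappa_-\le1\le\kappa_+$ be the best constants such that

$$\kappa_-\frac kN\le\mathbb P_q(\rho(i)\le k)\le\kappa_+\frac kN\qquad\text{for all }i\text{ and }K\le k\le N.$$

Put $\Lambda=\sum_{k=1}^Np_k$, so that $\ln(N/K)\le\Lambda\le1+\ln(N/K)$.

A sequence of instances with $M\to\infty$ and fixed $l,u$ is *regular* if $\kappa_\pm\to1$ and $n/K=M^{o(1)}$. Then $\Lambda\sim\ln M$. For example, independent uniform features on the $d$-sphere with uniform queries have $\kappa_\pm\to1$ when $K\gg d\ln N$, however points are grouped into items (Appendix B.9).

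## 4 METHOD: OPTIMISTIC VALUES WITH A DAMPED UPDATE

The remedy makes two changes. First, it uses an outcome model with $\hat m_i\ge r_i$, such as an upper confidence bound or the constant one. Under clipping or shrinkage, $\pi/\hat\pi$ is nondecreasing in $\pi$. By (2), every response is then nonincreasing.

Second, it adds the scores to the current allocation before normalizing:

$$x(t+1)=\operatorname{clipnorm}\big(x(t)+\alpha V(x(t))\big),\qquad0<\alpha\le\frac1{LD}.\tag{6}$$

Here $L$ is a common Lipschitz constant of the responses, and

$$D=\max_aD_a,\qquad D_a=M\sum_{i\in a}\mathbb E_q\,p_{\rho(i)}.$$

The number $D\le\kappa_+\Lambda$ is computed from the ranks that the recursion already uses. For known propensities clipped at $\varepsilon$ and $\hat m\le1$, one can take $L=\bar\pi/\varepsilon$.

## 5 THEORY

Proofs are in Appendix B.

**The Shapley step amplifies differences.** It preserves a common level, but its average eigenvalue exceeds $\ln M$.

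**Lemma 5.1 (Gain).** *In every geometry,*

$$G\mathbf 1=\mathbf 1,\qquad\operatorname{tr}G>M\ln M,\qquad\|G\|_2\le\kappa_+(\Lambda+1).$$

On regular sequences these bounds match to first order. Moreover, almost every vector $x^S-\mathbf 1$ is amplified by $(1+o(1))\ln M$ in all coordinates at once (Appendix B.3). This gives the main result.

**Theorem 5.2 (Sharp threshold).** *Take a regular sequence in which every point has the same fixed relevance $r>0$. Use response (3) with $\gamma=\beta r/\ln M$ for a fixed $\beta>0$.*

*(a) If $\beta<1$, then from every initial allocation,*

$$\|x(t)-\mathbf 1\|_2\le(\beta+o(1))^t\,\|x(0)-\mathbf 1\|_2.$$

*(b) Let $\beta>1$ and fix $\theta_0\in(0,1]$. For all large $M$ and all but a fraction $4/M^2$ of head sets $S$, the allocation $x^S$ is a trap. Moreover, the loop started at $x(0)=\mathbf 1+\theta_0(x^S-\mathbf 1)$ satisfies*

$$x(t)=x^S\qquad\text{for every }t>\ln(1/\theta_0)/\ln\beta.$$

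On the same instances, the value channel multiplies $x-\mathbf 1$ by $\beta/\ln M$ each round. It therefore predicts almost immediate recovery for every $\beta$. Part (b) shows that the bound of Proposition E.7 cannot be extended to the full loop.

**Corollary 5.3 (Sampled loop).** *Suppose each round uses realized values that are independent given the past, have means $g_i(x_a)$, and are bounded in absolute value by a constant $B$. If $\omega=(n/\ln^3M)^{1/4}\to\infty$, then with probability $1-o(1)$ the trajectory statements of Theorem 5.2 hold for all $t\le M^\omega$, with an additive $o(\sqrt M)$ in (a).*

**No embedding avoids the instability.** The next result makes no assumption on geometry or relevance.

**Theorem 5.4 (Every geometry).** *Under (3) with $\gamma>0$, let $x\in(l,u)^M$ be a fixed point of (4). It is unstable if $\gamma(\ln M-u)>\bar s$. It is asymptotically stable if $\gamma\kappa_+(\Lambda+u+2)<\bar s$.*

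On regular sequences, the two conditions meet at $\gamma\sim\bar s/\ln M$.

**Lock-in does not require equal relevance.** Put $h_0=\min(h,1-h)$ and

$$\lambda=\kappa_-\ln\frac{h_0^2M}{2\ln^2M}-2,\qquad\sigma=\max\Big\{\frac{us_{\max}-ls_{\min}}{u-l},\ \frac{-s_{\min}}{u-1}\Big\}\ge0.$$

**Theorem 5.5 (Unequal relevance).**

*(a) Suppose each $g_i$ is $L$-Lipschitz and equals $r_i$ somewhere on $[l,u]$. If $8uDL<s_{[H+1]}$, then (4) is an $\ell_1$ contraction on $X$.*

*(b) Suppose $g_i=r_i+\phi$ with $\phi(l)\le0\le\phi(u)$, and put $\gamma=(\phi(u)-\phi(l))/(u-l)$. If $\gamma\lambda>\sigma$, then all but a fraction $4/M^2$ of head sets give traps.*

*(c) On a regular sequence, suppose $g_i(x_a)=r_i+\gamma_i(x_a-1)$ with $0<\gamma\le\gamma_i\le C\gamma$. If $\gamma\ln M\ge(1+\eta)\sigma$, with $C$ and $\eta>0$ fixed, then a fraction $1-o(1)$ of head sets give traps.*

*(d) On a regular sequence, use naive values, with all $r_i$ in a fixed interval $[r_-,r_+]\subset(0,1]$. If $r_+/r_-<\min(u,1/l)$, then a fraction $1-o(1)$ of head sets give traps.*

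Smooth relevance keeps $\sigma$ bounded (Appendix B.9). If $s_{[H+1]}$ is also bounded below by a positive constant, parts (a) and (b) place the global threshold for (3) at $\Theta(1/\ln M)$ on regular sequences.

Part (b) allows any number of points per item. It also covers known propensities clipped at $\varepsilon\in(\bar\pi l,\bar\pi u]$. With $\hat m=r-\Delta$ and $\Delta>0$, these give $\gamma=\Delta(1-\bar\pi l/\varepsilon)/(u-l)$.

Part (d) contrasts with the value channel, whose naive fixed points are ordered by relevance. With the Shapley step, almost any head set sustains itself. This supplies a mechanism for an observation that the SHADE paper leaves empirical: initially unpopular items stay near the floor, although popularity was drawn independently of relevance.

**The marginal item sets the threshold.** When rankings are exchangeable, arbitrary relevance can be treated at finite size.

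**Proposition 5.6 (Exchangeable rankings).** *Let the query rank the points uniformly at random. Use (3) with $\gamma>0$, and put $\tau=\gamma(N\Lambda-1)/(N-1)$.*

*(a) If $\tau<s_{[H+1]}$, every trajectory converges to $\operatorname{clipnorm}(s-\tau\mathbf 1)$.*

*(b) If $s_{[H+1]}>0$ and $\tau>s_{[H]}+\frac l{u-l}(s_{[H]}-s_{[H+1]})$, there are at least two traps.*

For equal relevance, the threshold is exactly $\gamma/r=(N-1)/(N\Lambda-1)$. With $K=10$, this is about $0.15$ at $N=3000$ and $0.08$ at $N=10^6$. The value channel tolerates every $0\le\gamma/r<1$.

**Optimism removes lock-in.** Call a fixed point $x^*$ of (4) *proper* if $x^*=\operatorname{clip}(c^*V(x^*))$ for some $c^*>0$.

**Theorem 5.7 (Global convergence under optimism).** *Take any geometry and relevance profile, and let the responses be nonincreasing and $L$-Lipschitz. If $x^*$ is a proper fixed point of (4), then from every initial allocation the update (6) satisfies*

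$$\|x(t)-x^*\|_1\le\Big(\frac{c^*}{c^*+\alpha}\Big)^t\|x(0)-x^*\|_1.$$

*In particular, there is at most one proper fixed point. One exists if $V(x)$ is proper throughout $X$.*

Suppose, for example, that propensities are known but clipped at $\varepsilon>\bar\pi l$, and that the oracle allocation $\operatorname{clipnorm}(s)$ gives every item propensity at least $\varepsilon$. By (2), this allocation is a proper fixed point. The update (6) therefore converges to it exactly, even with $\hat m\equiv1$. Damping alone is insufficient, because the traps constructed above remain fixed under (6).

## 6 CONCLUSION

A small product of nuisance errors does not make Shapley-guided exposure safe. The KNN-Shapley step has a logarithmic gain, and for equally relevant items the loop switches from global recovery to permanent lock-in at residual bias $r/\ln M$. Double robustness treats overestimation and underestimation of relevance alike, but the loop does not. Underestimation can create traps, while overestimation with damping gives global convergence.

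## APPENDIX

## A LIMITATIONS AND FUTURE WORK

This paper reports no experiments, and its numbers are evaluations of the formulas. Items have equal size, and each response depends only on the exposure of its own item. Nuisance refits that couple items are not covered.

The sharp global threshold is proved for equal relevance, and for exchangeable rankings up to the gap between two consecutive scores. For other profiles we give a sharp local threshold and global bounds that differ by constants under the stated conditions. Theorem 5.7 concerns the expected loop, and its limit can differ from the oracle allocation when the responses are biased there.

## B PROOFS

### B.1 Properties of the allocation rule

**Lemma B.1.** *Let $x=\operatorname{clipnorm}(V)$.*

*(i) If $\min_SV>0$ and $\min_SV/u>\max_{S^c}V/l$, then $x=x^S$. If this holds for $V=V(x^S)$, then $x^S$ is a trap.*

*(ii) If $V$ has mean one, then $\|x-\mathbf 1\|_2\le\|V-\mathbf 1\|_2$.*

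*(iii) If $y\in X$ and $|V_a/y_a-1|\le\eta<1$ for all $a$, then $\frac{1-\eta}{1+\eta}\le x_a/y_a\le\frac{1+\eta}{1-\eta}$.*

*(iv) If $V$ is proper with multiplier $c$, then for every $V'$,*

$$\|\operatorname{clipnorm}(V')-x\|_1\le2c\max\{\|(V'-V)_+\|_1,\ \|(V-V')_+\|_1\}.$$

*Proof.* (i) Take $c=u/\min_SV$. The conditions are open and $V(\cdot)$ is continuous, which gives the second claim.

(ii) If there is a multiplier $c\le1$, then $x_a$ is a 1-Lipschitz function of $V_a$, so the variance does not increase. Otherwise, including the improper case, we have $V_a\le x_a\le u$ when $V_a\le u$, and $x_a=u$ when $V_a>u$. In both cases $(V_a-x_a)(V_a+x_a-2u)\ge0$. Summing and using $\sum V_a=\sum x_a=M$ gives $\sum x_a^2\le\sum V_a^2$, which is the claim.

(iii) We have $\operatorname{clip}(V/(1+\eta))\le y\le\operatorname{clip}(V/(1-\eta))$. Hence a valid multiplier lies between $1/(1+\eta)$ and $1/(1-\eta)$. Clipping only moves $cV_a$ toward $y_a$.

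(iv) Put $x'=\operatorname{clipnorm}(V')$ and $y=\operatorname{clip}(cV')$. By monotonicity in the multiplier, either $x'\le y$ or $x'\ge y$ coordinatewise. The latter holds when $V'$ is improper. In the first case, since $x'$ and $x$ have equal sums,

$$\|x'-x\|_1=2\|(x'-x)_+\|_1\le2\|(y-x)_+\|_1\le2c\|(V'-V)_+\|_1.$$

The second case is symmetric. □

### B.2 Proof of Lemma 5.1

Let $y_1=\dots=y_K\ge y_{K+1}\ge\dots\ge y_N\ge0$. Such a sequence is a nonnegative combination of the indicators $\mathbb 1[k\le m]$ with $m\ge K$. Therefore

$$\kappa_-\sum_ky_k\le N\,\mathbb E_q\,y_{\rho(i)}\le\kappa_+\sum_ky_k.\tag{7}$$

In particular, $\kappa_-\Lambda\le D_a\le\kappa_+\Lambda$.

*Structure.* By (1), $G=\operatorname{diag}(D_a)-W$, where

$$W_{ab}=M\,\mathbb E_q\sum_{i\in a,\,j\in b}\frac{\mathbb 1[\rho(j)>\max(K,\rho(i))]}{\rho(j)(\rho(j)-1)}\ge0,$$

and terms with a zero indicator are zero. The row sums of $A_q$ give $G\mathbf 1=\mathbf 1$. Hence

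$$\sum_bW_{ab}=D_a-1,\qquad(Gf)_a=f_a+\sum_bW_{ab}(f_a-f_b).\tag{8}$$

The column sums of $A_q$ show that those of $G$ lie in $[0,\kappa_+]$ and average one. Under (3) with $\gamma\ge0$, the mean score $\bar V$ therefore satisfies

$$\bar s-\gamma\le\bar V(x)\le\bar s+\gamma u\qquad(x\in X).\tag{9}$$

*Trace.* Fix a query. Sum the column at rank $k$ over the rows that belong to the same item. For $k\le K$, the result is $1/K$. For $k>K$, it is $\frac1k-\frac{m_k}{k(k-1)}$, where $m_k\le\min(k,n)-1$ counts the earlier points of that item. All these sums are nonnegative, so

$$\frac{\operatorname{tr}G}M\ge1+\sum_{k=n+1}^N\Big(\frac1k-\frac{n-1}{k(k-1)}\Big)\ge\sum_{k=n}^N\frac1k>\ln M.$$

*Norm.* Extend item vectors $f,z$ to points and fix a query. Let $\mu_k$ be the mean of $f_{(1)},\dots,f_{(k)}$. Put $d_k=f_{(k)}$ for $k\le K$, and $d_k=f_{(k)}-\mu_{k-1}$ for $k>K$. By (1),

$$f^\top A_qz=\sum_kp_kd_kz_{(k)}.$$

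For $k>K$ we have $\mu_k=\mu_{k-1}+d_k/k$. Expanding the squares gives

$$\frac{f_{(k)}^2}{k-1}=\frac{d_k^2}k+\frac k{k-1}\mu_k^2-\mu_{k-1}^2\ \ge\ \frac{d_k^2}k+\mu_k^2-\mu_{k-1}^2.$$

Telescope, and use $\mu_K^2\le\frac1K\sum_{k\le K}f_{(k)}^2$. This yields

$$\sum_kp_kd_k^2\le\sum_k\tilde p_kf_{(k)}^2,$$

where $\tilde p_k=2/K$ for $k\le K$ and $\tilde p_k=1/(k-1)$ otherwise. Note that $\sum_k\tilde p_k\le\Lambda+2$. Cauchy–Schwarz over ranks and queries, followed by (7), gives

$$|f^\top Gz|\le\kappa_+\sqrt{\Lambda(\Lambda+2)}\,\|f\|_2\|z\|_2\le\kappa_+(\Lambda+1)\|f\|_2\|z\|_2,$$

with norms taken over items. □

### B.3 Almost every head set is spread

Write $W_a(T)=\sum_{b\in T}W_{ab}$. Call $S$ *spread* if $W_a(S)\ge h\lambda$ and $W_a(S^c)\ge(1-h)\lambda$ for every $a$.

**Lemma B.2.** *If $\lambda>0$, all but a fraction $4/M^2$ of head sets are spread.*

*Proof.* *Weight outside a small set.* Let $T$ consist of $t$ items. Fix a query and $i\in a$, and put $m=\max(K,\rho(i))$. The decreasing weights $1/(k(k-1))$ for $m<k\le N$ sum to $1/m-1/N$. The points of $T$ occupy at most $tn$ of these ranks, so they carry at most $1/m-1/(m+tn)$. By (7),

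$$W_a(T^c)\ge\kappa_-\sum_{k=1}^N\frac1{\max(K,k)+tn}-1\ge\kappa_-\sum_{j=1}^M\frac1{j+t}-1\ge\kappa_-\ln\frac M{t+1}-1.$$

The middle step groups ranks into blocks of $n$ and uses $K\le n$.

*Truncation.* Put $\vartheta=h_0^2/(2\ln^2M)\le1$ and $T=\{b:W_{ab}>\kappa_-\vartheta\}$. Since $\ln(\vartheta(t+1))\le\vartheta t$,

$$\sum_b\min(W_{ab},\kappa_-\vartheta)=\kappa_-\vartheta t+W_a(T^c)\ge\kappa_-\ln(M\vartheta)-1=\lambda+1.$$

Scaling down gives numbers $0\le w_{ab}\le W_{ab}$ with

$$\sum_bw_{ab}=\lambda+1\le\ln M,\qquad\sum_bw_{ab}^2\le\frac{h_0^2}{2\ln M}.$$

*Concentration.* Fix any coefficients $\psi_{ab}\in[0,1]$, and include each item in $S$ independently with probability $h$. By Hoeffding's inequality and a union bound,

$$\Big|\sum_b\psi_{ab}w_{ab}(\mathbb 1[b\in S]-h)\Big|\le h_0\quad\text{for all }a,\tag{10}$$

except with probability $2M^{-3}$. The event $|S|=H$ has probability at least $1/(M+1)$, because $H$ is the binomial mode. Thus (10) fails for at most a fraction $4/M^2$ of head sets.

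Taking $\psi\equiv1$ gives $W_a(S)\ge h(\lambda+1)-h_0\ge h\lambda$, and likewise for $S^c$. □

On a regular sequence, both $D_a$ and $\lambda$ are $(1+o(1))\ln M$. By (8), the lower bounds are then asymptotic equalities. Uniformly over $a$ and spread $S$,

$$W_a(S)=(h+o(1))\ln M,\qquad W_a(S^c)=(1-h+o(1))\ln M.\tag{11}$$

Since $hu+(1-h)l=1$, it follows that

$$\big\|G(x^S-\mathbf 1)-(\ln M)(x^S-\mathbf 1)\big\|_\infty=o(\ln M).\tag{12}$$

### B.4 Proofs of Theorem 5.2 and Corollary 5.3

Here $s=r\mathbf 1$.

*(a).* By (9), $\bar V\ge r-\gamma>0$ for large $M$. Apply Lemma B.1(ii) to $V/\bar V$ and then use Lemma 5.1:

$$\|x(t+1)-\mathbf 1\|_2\le\frac{\|V-\bar V\mathbf 1\|_2}{\bar V}\le\frac{\|V-r\mathbf 1\|_2}{r-\gamma}\le\frac{\gamma\kappa_+(\Lambda+1)}{r-\gamma}\|x(t)-\mathbf 1\|_2.$$

The last factor tends to $\beta$.

*(b).* Let $S$ be spread, and put $y^\theta=\mathbf 1+\theta(x^S-\mathbf 1)$. All errors below are in the sup norm and uniform in $S$. We have $\gamma\|G\|_\infty\le2\gamma D=O(1)$. So (5) and (12) give, for fixed $\theta\in(0,1]$,

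$$x=y^\theta+o(1)\quad\Longrightarrow\quad V(x)/r=y^{\beta\theta}+o(1).$$

If $\beta\theta\le1$, then $y^{\beta\theta}\in X$. By Lemma B.1(iii), the next allocation is $y^{\beta\theta}+o(1)$.

If $\beta\theta>1$, then for large $M$ we have $V_a/r>u$ on $S$ and $V_a/r<l$ off $S$. By Lemma B.1(i), the next allocation is exactly $x^S$.

Starting from $\theta_0$, the loop thus reaches $x^S$ by the first $t$ with $\beta^t\theta_0>1$. This number of steps does not depend on $M$, so the errors remain $o(1)$. The case $\theta=1$ shows that $x^S$ is a trap. Lemma B.2 counts the exceptional sets. □

*Sampling.* A realized score is $\hat V_a=\sum_jc_{aj}v_j$, where $c_{aj}=M\sum_{i\in a}\mathbb E_q(A_q)_{ij}$. Every partial sum of the column at rank $k$ lies in $[-p_k,p_k]$. By (7), $|c_{aj}|\le\kappa_+\Lambda/n$. Also $\sum_j|c_{aj}|\le2D_a$, so $\sum_jc_{aj}^2\le2\kappa_+^2\Lambda^2/n$. Conditionally on the past, Hoeffding's inequality gives

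$$\mathbb P\big(\|\hat V-V(x)\|_\infty>z\big)\le2M\exp\Big(-\frac{nz^2}{4B^2\kappa_+^2\Lambda^2}\Big).$$

For $z=1/\omega$ this is $M^{-\Omega(\omega^2)}$. With probability $1-o(1)$, all score errors in the first $M^\omega$ rounds are therefore at most $z=o(1)$.

The proof of (b) already allows such errors. In (a), they add $z\sqrt M$ to the numerator and lower the denominator by at most $z$. Summing the resulting geometric series proves the corollary. □

### B.5 Proof of Theorem 5.4

Near an interior fixed point $x$, the update is the smooth map $V/\bar V$, with $\bar V>0$. Its Jacobian at $x$ is

$$J=\frac\gamma{\bar V}\Big(G-\frac1Mx\mathbf 1^\top G\Big).$$

The range of $J$ lies in the zero-sum subspace, which is the tangent space of $X$. The restriction of $J$ to that subspace therefore has the same trace.

Suppose $\gamma(\ln M-u)>\bar s$. Then $u<\ln M$, and $\bar V<\gamma\ln M$ by (9). The column sums of $G$ give $\mathbf 1^\top Gx/M\le u$. By Lemma 5.1, the spectral radius of the restriction is at least

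$$\frac{\operatorname{tr}J}{M-1}\ge\frac\gamma{\bar V}\cdot\frac{M\ln M-u}{M-1}>\frac{\gamma\ln M}{\bar V}>1.$$

So $x$ is unstable.

For the other direction, $\|x\mathbf 1^\top G/M\|_2\le u\kappa_+$. Hence $\|J\|_2\le\gamma\kappa_+(\Lambda+1+u)/(\bar s-\gamma)$, which is below one under the stated condition. □

### B.6 Proof of Theorem 5.5

*(a).* The row and the column of $A_q$ at rank $k$ each have absolute sum at most $2p_k$. Therefore

$$\|V(x)-s\|_\infty\le2DLu,\qquad\|V(x)-V(y)\|_1\le2DL\|x-y\|_1.$$

By the first bound, at least $H+1$ scores exceed $s_{[H+1]}/2$. At most $H$ items can be at the cap, so the multiplier is at most $2u/s_{[H+1]}$. Lemma B.1(iv) gives the Lipschitz constant $8uDL/s_{[H+1]}<1$.

*A trap criterion.* Suppose that for some $\tau>\sigma$ the scores at $x^S$ satisfy

$$V_a\ge s_{\min}+\tau(u-1)\ \text{ on }S,\qquad V_a\le s_{\max}-\tau(1-l)\ \text{ off }S.\tag{13}$$

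Then $\min_SV>0$, and

$$l\min_SV-u\max_{S^c}V\ge ls_{\min}-us_{\max}+\tau(u-l)>0.$$

By Lemma B.1(i), $x^S$ is a trap.

*(b).* The hypothesis forces $\lambda>0$. By (8), the scores at $x^S$ are

$$V_a=\begin{cases}s_a+\phi(u)+\gamma(u-l)W_a(S^c),&a\in S,\\ s_a+\phi(l)-\gamma(u-l)W_a(S),&a\notin S.\end{cases}$$

We have $(u-l)(1-h)=u-1$ and $(u-l)h=1-l$. So every spread set satisfies (13) with $\tau=\gamma\lambda$. Apply Lemma B.2.

*(c).* Weighting the column of each point $j$ in (1) by $\gamma_j$ gives

$$V_a(x^S)=s_a+D'_a(x_a^S-1)-C\gamma\sum_b\psi_{ab}W_{ab}(x_b^S-1),$$

where $D'_a\ge\gamma D_a$, and the coefficients $\psi_{ab}\in[0,1]$ do not depend on $S$.

Split $W=w+(W-w)$ as in Lemma B.2. By (10), for all but a fraction $4/M^2$ of head sets, the part involving $w$ contributes $O(1)$ to the sum. The other part has total weight $D_a-\lambda-2=o(\ln M)$. Thus (13) holds with $\tau=(1-o(1))\gamma\ln M$, which exceeds $\sigma$ for large $M$.

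*(d).* For spread $S$, (11) gives $\sum_bW_{ab}x_b^S=(1+o(1))\ln M$. The signs in (1) then give

$$V_a/\bar\pi\ge(ur_--r_+-o(1))\ln M>0\quad\text{on }S,$$

$$V_a/\bar\pi\le(lr_+-r_-+o(1))\ln M<0\quad\text{off }S.$$

Apply Lemmas B.1(i) and B.2. □

### B.7 Proof of Proposition 5.6

The matrix $N\,\mathbb E_qA_q$ has diagonal entries $\Lambda$, equal off-diagonal entries, and row sums one. It therefore multiplies zero-sum vectors by $(N\Lambda-1)/(N-1)$. Hence $V(x)=d+\tau x$ on $X$, where $d=s-\tau\mathbf 1$.

*(a).* At least $H+1$ entries of $d$ are positive, so $V(x)$ is always proper. Let $x'=\operatorname{clip}(cV(x))$ be the next allocation. Each $x'_a$ maximizes $V_a\ln y-y/c$ over $y\in[l,u]$. Comparing with $y=x_a$ and summing gives $\sum_aV_a\ln(x'_a/x_a)\ge0$. For $\Phi(x)=\sum_ad_a\ln x_a$, this and Pinsker's inequality yield

$$\Phi(x')-\Phi(x)\ge\tau\sum_ax_a\ln\frac{x_a}{x'_a}\ge\frac\tau{2M}\|x'-x\|_1^2.$$

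Since $\Phi$ is bounded, the steps tend to zero. The update is continuous by Lemma B.1(iv), so every limit point satisfies $x=\operatorname{clip}(cd+c\tau x)$ for some $c>0$.

If $c\tau\ge1$, every item with $d_a>0$ must be at the cap, which exceeds the budget. So $c\tau<1$. Solving coordinatewise gives $x=\operatorname{clip}(cd/(1-c\tau))=\operatorname{clipnorm}(d)$. The limit point is unique, so the trajectory converges.

*(b).* Take the head set of the $H$ largest oracle scores, and the set obtained by exchanging its last member with the next item. For both, $V_a\ge s_{[H+1]}+\tau(u-1)>0$ on the head and $V_a\le s_{[H]}-\tau(1-l)$ off it. The hypothesis reads $\tau(u-l)>us_{[H]}-ls_{[H+1]}$, so Lemma B.1(i) applies. □

### B.8 Proof of Theorem 5.7

Put $F(x)=x+\alpha V(x)$ and $\tilde c=c^*/(c^*+\alpha)$. Then

$$\tilde cF(x^*)=\tilde c\,x^*+(1-\tilde c)\,c^*V(x^*).$$

A convex combination of a vector and its clipped version has the same clipped version. Hence $\operatorname{clip}(\tilde cF(x^*))=x^*$. This shows, for arbitrary responses, that every proper fixed point of (4) is fixed by (6), with multiplier $\tilde c$.

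Let $e=x-x^*$. For $j\in b$, write $g_j(x_b)-g_j(x_b^*)=-\theta_je_b$ with $\theta_j\in[0,L]$. Then $F(x)-F(x^*)=Pe$, where

$$P_{ab}=\mathbb 1[a=b]-\alpha M\sum_{j\in b}\theta_j\sum_{i\in a}\mathbb E_q(A_q)_{ij}.$$

This matrix has three properties:

- Its off-diagonal entries are nonnegative, because those of $A_q$ are nonpositive.
- Its diagonal entries are at least $1-\alpha LD\ge0$.
- Its column sums are at most one, because those of $A_q$ are nonnegative.

Since $e$ sums to zero, it follows that $\|(\pm Pe)_+\|_1\le\|(\pm e)_+\|_1=\|e\|_1/2$. Lemma B.1(iv) now gives

$$\|\operatorname{clipnorm}F(x)-x^*\|_1\le\tilde c\,\|x-x^*\|_1.$$

This proves convergence. Any other proper fixed point would also be fixed by (6), so it equals $x^*$.

If $V(x)$ is proper throughout $X$, then (4) is continuous by Lemma B.1(iv). Brouwer's theorem gives a fixed point, and it is proper. □

### B.9 The examples used in the text

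**Random features on a sphere.** Spherical caps on the $d$-sphere have VC dimension $O(d)$. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) gives the following with probability at least $1-1/N$. Every cap, with true measure $\mu$ and empirical measure $\hat\mu$, satisfies

$$|\mu-\hat\mu|\le\zeta\sqrt{\max(\mu,\hat\mu)},\qquad\zeta^2=O(d\ln N/N).$$

Put $\eta=\zeta\sqrt{N/K}$, which tends to zero when $K\gg d\ln N$. Consider the closed cap centered at $q$ whose boundary passes through point $i$. Almost surely $\hat\mu=\rho(i)/N$. By rotational symmetry, $\mu$ is uniform on $[0,1]$ as $q$ varies. For $k\ge K$, the inequality gives

$$\mu\le(1-\eta)k/N\ \Longrightarrow\ \rho(i)\le k\ \Longrightarrow\ \mu\le(1+\eta)^2k/N.$$

Thus $\kappa_-\ge1-\eta$ and $\kappa_+\le(1+\eta)^2$.

**Smooth relevance.** Suppose that, for $k\ge K$, relevance varies by at most $C(k/N)^\nu$ among the $k$ nearest points of any query, where $0<\nu\le1$. By the cap bound above, this holds with $\nu=1/d$ for Lipschitz relevance on a sphere of fixed dimension. By (1) and its row sums,

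$$|N\,\mathbb E_q(A_qr)_i-r_i|\le\sum_{k>K}\frac{N\,\mathbb P_q(\rho(i)\le k-1)}{k(k-1)}\,C\Big(\frac kN\Big)^\nu\le\frac{C\kappa_+}\nu.$$

Each $s_a$ is an average of the numbers $N\,\mathbb E_q(A_qr)_i$. The oracle scores, and hence $\sigma$, are therefore bounded whenever $\kappa_+$ is. □
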